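\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}

\begin{document}
\title{Exact Asymptotic Error of Switch Updating SPSA for\\Stochastic Optimization with Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous perturbation stochastic approximation (SPSA) minimizes a loss from two noisy measurements per iteration. The switch updating algorithm of Jia, Wei and Spall adapts it to inequality constraints by taking gradient steps on violated constraints. Its existing analysis assumes good behavior of the iterates, and the stated mean squared error (MSE) rate does not hold in general. We determine the error exactly for convex constraints. Up to a displacement barely larger than one SPSA step, the iterate is asymptotically a sample from an explicit Gibbs density on the feasible set. This gives the MSE with its leading constant. For smooth constraints it also gives a joint limit law on two scales and a chi-square limit for the optimality gap. Neither strict complementarity nor linear independence of the active gradients is needed. We work out the constants in several examples, including one with a non-Gaussian limit.
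\end{abstract}

\section{Introduction}

Stochastic approximation (SA) methods locate a minimizer when the loss can be observed only with noise. Among them, SPSA \cite{spall} estimates the whole gradient from two measurements, and without constraints its error is asymptotically normal. For constrained problems, Jia, Wei and Spall \cite{jws} combined SPSA with the switching rule of Polyak \cite{polyak}. Their switch updating (SU) algorithm returns feasible points without projections or penalty weights. This paper finds the asymptotic law of its error.

The problem is
\begin{equation}\label{problem}
\min\ L(\theta)\quad\text{s.t.}\quad q_i(\theta)\le0,\quad i=1,\dots,m,
\end{equation}
with $\theta\in\R^p$, feasible set $\Theta$ and solution $\theta^*$. The constraints are known, while $L$ is observed through $y(\theta)=L(\theta)+\varepsilon(\theta)$. The step sizes are $a_k\asymp k^{-\alpha}$ and the perturbation sizes are $c_k\asymp k^{-\gamma}$.

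Projection is the classical treatment of constraints in SPSA \cite{sadegh,fu}, and upper bounds on the error of projected gradient-free methods are well developed \cite{apt}. Penalty functions are studied in \cite{wang}. For SU, \cite[Proposition 3.1]{jws} gives almost sure convergence, assuming that the iterates are bounded, that they return to a domain of attraction, and that feasibility is always restored. Then \cite[Proposition 4.1]{jws} states an MSE of order $k^{-\alpha}$. Its proof omits a factor $1/(4c_k^2)$ in display (4.9), and Section 6.1 below gives a counterexample to the statement.

Limit laws at a boundary solution have mostly been studied for projected first-order methods. Early results are due to Pflug \cite{pflug}, and to Buche and Kushner \cite{buche}, who obtain reflected diffusion limits. Asymptotic normality of averaged iterates is proved in \cite{duchi,ddj} under strict complementarity and the linear independence constraint qualification (LICQ). Concentration at sharp minima is treated in \cite{law}. For gradient-free methods, Ye and Na \cite{yena} prove asymptotic normality under equality constraints with a full-rank Jacobian, when both measurements share one random sample.

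Another line of work relates SA to Gibbs measures. The analogy with annealing goes back to \cite{gelfand}, and Maryak and Chin \cite{maryak} observed that the noise of SPSA itself can play the role of injected noise. Langevin samplers have been analyzed with projections \cite{bel,lehec,lamperski} and with SPSA gradients \cite{lispall}. These samplers add Gaussian noise at a fixed temperature. In SU the noise is not Gaussian, there is no projection, and the effective temperature tends to zero, so the mass collapses onto a possibly singular part of the boundary.

In this paper we identify a temperature $T_k\asymp a_k/c_k^2$ and a density $\pi_k$ on $\Theta$, proportional to $e^{-L/T_k}$ up to two explicit corrections. The main result, Proposition \ref{main}, couples the SU iterate $\theta_k$ with a vector $Y_k$ such that, for any prescribed $\epsilon>0$,
\[
(\E\|\theta_k-Y_k\|^2)^{1/2}=O(k^\epsilon a_k/c_k),\qquad \KL(\law\,Y_k\,\|\,\pi_k)\to0 .
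\]
Here $a_k/c_k$ is the size of one SPSA step. It is smaller than both the usual scale $\sqrt{T_k}$ of limit theorems and the thickness $T_k$ of the boundary layer. If the noise has more than four moments, the MSE is asymptotically equal to that of $\pi_k$. For $\alpha<1$ this holds on every convex body. The case $\alpha=1$ is covered for twice differentiable constraints. The proof uses shifted couplings \cite{atw,ac} and the Harris argument of \cite{hm}. Its new part is a comparison of SU with a reflected diffusion that stays accurate as the temperature vanishes.

Section 2 recalls the algorithm. Section 3 proves convergence from conditions on the problem data. Section 4 proves the main result. Section 5 derives explicit limit laws and counts the constraint steps. Section 6 contains examples, and Section 7 concludes.

\section{The Switch Updating Algorithm}

We keep the algorithm and the parameter range of \cite{jws}:
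\[
a_k=\frac{a}{(k+1+A)^\alpha},\quad c_k=\frac{c}{(k+1)^\gamma},\quad \alpha\in(\tfrac12,1],\quad \gamma\in[\tfrac\alpha6,\alpha-\tfrac12),
\]
with $a,c>0$ and $A\ge0$. Let $\Delta_k$ be the random perturbation and $\Delta_k^{-1}$ its componentwise inverse. Starting from $\theta_0=\M_0(x_0)$ for a fixed $x_0$, the iteration is
\begin{equation}\label{su}
\hat g_k=\frac{y(\theta_k+c_k\Delta_k)-y(\theta_k-c_k\Delta_k)}{2c_k}\,\Delta_k^{-1},\qquad \theta_{k+1}=\M_k(\theta_k-a_k\hat g_k).
\end{equation}
While its argument $x$ is infeasible, the map $\M_k$ picks the first $i$ with $q_i(x)>0$ and replaces $x$ by $x-a'\nabla q_i(x)$. The $l$-th such step uses $a'=a_k[(k+l+1)/(k+2l+1)]^\beta$, where $\beta\ge0$. We only use that $2^{-\beta}a_k\le a'\le a_k$.

We translate coordinates so that $\theta^*=0$, and put $F=L-L(0)$ and $g=\nabla L(0)$. For a random vector, $\|X\|_\omega=(\E\|X\|^\omega)^{1/\omega}$. Wasserstein distances are denoted by $W_1,W_2$, and relative entropy by $\KL$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the problem, the noise and the algorithm parameters.

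\section{Convergence Analysis}

Let $\F_k$ be the history before iteration $k$, and let $\xi_k$ be the difference of the two measurement errors in \eqref{su}. Define
\[
D_i(z,x)=q_i(z)-q_i(x)-\nabla q_i(x)^T(z-x),\qquad
\nu=\begin{cases}0,&\alpha<1,\\ (1-2\gamma)/(2a),&\alpha=1.\end{cases}
\]

\begin{assumption}\label{A1}
The $q_i:\R^p\to\R$ are convex and $\Theta$ is compact. There are $\bar z$ and $s,G>0$ such that $q_i(\bar z)\le-s$ and $\|\nabla q_i(x)\|^2\le G(1+D_i(z,x))$ for all $i$, $x\in\R^p$ and $z\in\Theta$. Also $a_0G<2\min\{1,s\}$.
\end{assumption}

\begin{assumption}\label{A2}
$L\in C^3(\R^p)$, and $\theta^T\nabla L(\theta)\ge\mu\|\theta\|^2$ on $\Theta$ for some $\mu>\nu$.
\end{assumption}

\begin{assumption}\label{A3}
$\Delta_k$ is independent of $\F_k$. Its components are i.i.d.\ with a fixed symmetric law, and are bounded away from $0$ and $\infty$ in absolute value. For some $\omega>2$, $\E[\xi_k|\F_k,\Delta_k]=0$ and $\E[|\xi_k|^\omega|\F_k,\Delta_k]\le C$.
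\end{assumption}

\begin{assumption}\label{A4}
For some $\sigma>0$, $|\E[\xi_k^2|\F_k,\Delta_k]-\sigma^2|\le C(\|\theta_k\|+c_k)$.
\end{assumption}

In Assumption \ref{A1}, $\nabla q_i$ may be any measurable choice of subgradient. The growth bound holds for Lipschitz $q_i$, so every convex body can be represented. It also holds when the gradients are $\ell$-Lipschitz, with $G=\max\{4\ell,2\max_{i,z\in\Theta}\|\nabla q_i(z)\|^2\}$, because then $\|\nabla q_i(x)-\nabla q_i(z)\|^2\le2\ell D_i(z,x)$. Assumption \ref{A2} is the quasi-strong convexity condition of \cite{jws}, imposed on the true gradient and only on $\Theta$. It allows nonconvex losses, and linear losses over a ball. Convexity of the constraints is not assumed in \cite{jws}, so the two sets of hypotheses are not nested.

Define the temperature
\begin{equation}\label{temp}
T_k=\frac{\sigma^2\,\E[\Delta_{01}^{-2}]}{8}\,\frac{a_k}{c_k^2}.
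\end{equation}
The range of $(\alpha,\gamma)$ gives
\begin{equation}\label{gains}
a_k=o(T_k),\quad c_k^4+\frac1{k+1}\lesssim T_k,\quad \sum_ka_kT_k<\infty,\quad \frac{T_{k+1}}{T_k}=1-(2\nu+o(1))a_k .
\end{equation}
For $\theta_k\in\Theta$, the estimate $\hat g_k$ equals $\xi_k\Delta_k^{-1}/(2c_k)$ plus a bounded vector. By Taylor's formula,
\begin{equation}\label{bias}
\bar g_k:=\E[\hat g_k|\F_k]=\nabla L(\theta_k)+c_k^2b_k,
\end{equation}
where $b_k$ is uniformly bounded. Whenever $\theta_k\to0$, we have $b_k\to b:=\frac16\E\big[\nabla^3L(0)[\Delta_0,\Delta_0,\Delta_0]\,\Delta_0^{-1}\big]$.

Proposition \ref{restore} collects what we need about $\M_k$. It follows from the classical distance estimate for subgradient steps. For $z\in\Theta$, write $z^{[j]}=z+\frac{a_jG}{2s}(\bar z-z)\in\Theta$.

\begin{proposition}\label{restore}
Under Assumption \ref{A1}, $\M_k$ terminates at every $x\in\R^p$. Put $\Lambda=\|x-\bar z\|^2-\|\M_k(x)-\bar z\|^2$. Then $\M_k$ takes at most $C\Lambda/a_k$ steps, and for all $z\in\Theta$,
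\begin{equation}\label{fejer}
\|\M_k(x)-x\|\le C\Lambda,\qquad \|\M_k(x)-z\|^2\le\|x-z\|^2+Ca_k\Lambda .
\end{equation}
Moreover, no step of $\M_k$ increases the distance to $z^{[j]}$ if $j\le k$.
\end{proposition}

\begin{proof}
Consider a step $x^+=x-a'\nabla q_i(x)$. Since $q_i(x)>0$, we have $\nabla q_i(x)^T(x-z)\ge D_i(z,x)-q_i(z)$. Hence
\[
\|x^+-z\|^2\le\|x-z\|^2+a'(2q_i(z)+a_kG)-a'(2-a_0G)D_i(z,x).
\]
For $z=\bar z$ the decrease is at least $a'(1+D_i(\bar z,x))/C$. So the loop terminates, and the sum of $a'(1+D_i(\bar z,x))$ over its steps is at most $C\Lambda$. This bounds the number of steps and their total length. For general $z$, sum the display using $q_i(z)\le0$. The last claim follows from $q_i(z^{[j]})\le-a_jG/2$.
\end{proof}

Let $\Lambda_k$ be the value of $\Lambda$ at $x=\theta_k-a_k\hat g_k$. Expanding the square gives
\begin{equation}\label{telescope}
\E\Lambda_k\le\E\|\theta_k-\bar z\|^2-\E\|\theta_{k+1}-\bar z\|^2+Ca_k .
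\end{equation}
We also use the standard inequality (see \cite{pinelis})
\begin{equation}\label{smooth}
\|X+Y\|_\omega^2\le\|X\|_\omega^2+(\omega-1)\|Y\|_\omega^2\qquad\text{if }\E[Y|X]=0 .
\end{equation}
It holds because $t\mapsto\|X+tY\|_\omega^2$ has derivative zero at $0$ and, by H\"older's inequality, second derivative at most $2(\omega-1)\|Y\|_\omega^2$.

\begin{proposition}\label{conv}
Under Assumptions \ref{A1}--\ref{A4}, $\theta_k\to0$ almost surely, and so do the intermediate points of the maps $\M_k$. Moreover $\|\theta_k\|_\omega^2=O(T_k)$.
\end{proposition}

\begin{proof}
Put $e_k=\theta_k-0^{[k]}$ and fix $\mu'\in(\nu,\mu)$. We have $\|0^{[k]}\|\lesssim a_k$ and $\|0^{[k+1]}-0^{[k]}\|\lesssim a_kT_k$. Proposition \ref{restore}, Assumption \ref{A2}, \eqref{gains}, \eqref{bias} and Young's inequality give
\begin{align*}
\|e_{k+1}\|^2&\le\|e_k-a_k\hat g_k\|^2+Ca_kT_k,\\
\|e_k-a_k\bar g_k\|^2&\le(1-2\mu'a_k)\|e_k\|^2+Ca_kT_k .
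\end{align*}
Since $a_k^2/c_k^2\asymp a_kT_k$, it follows that $\E[\|e_{k+1}\|^2|\F_k]\le(1-2\mu'a_k)\|e_k\|^2+Ca_kT_k$. By supermartingale convergence, almost surely $\|e_k\|$ converges and $\sum a_k\|e_k\|^2<\infty$. Thus $e_k\to0$. The intermediate points lie within $\|e_k\|+a_k\|\hat g_k\|$ of $0^{[k]}$, and $\sum a_k^2\E\|\hat g_k\|^2<\infty$, so they converge too.

By \eqref{smooth} and Minkowski's inequality in $L^{\omega/2}$, we also have $\|e_{k+1}\|_\omega^2\le(1-2\mu'a_k)\|e_k\|_\omega^2+Ca_kT_k$ for large $k$. By \eqref{gains}, $v_k=\|e_k\|_\omega^2/T_k$ eventually satisfies $v_{k+1}\le(1-(\mu'-\nu)a_k)v_k+Ca_k$. Hence it is bounded.
\end{proof}

\section{Convergence Rate Analysis}

Define the Gibbs law
\begin{equation}\label{gibbs}
\pi_k(d\theta)\propto e^{-\Phi_k(\theta)/T_k}\mathbf 1_\Theta(\theta)\,d\theta,\qquad
\Phi_k(\theta)=F(\theta)+c_k^2b^T\theta-\frac\nu2\|\theta\|^2 .
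\end{equation}
The linear term accounts for the bias of SPSA. The quadratic term accounts for the speed at which $T_k$ decreases when $\alpha=1$. In that case we need one more condition.

\begin{assumption}\label{A5}
The constraints active at $\theta^*$ are twice differentiable at $\theta^*$.
\end{assumption}

Proposition \ref{main} is the main result.

\begin{proposition}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, together with Assumption \ref{A5} if $\alpha=1$.

(a) For every $\epsilon>0$ there are random vectors $Y_k\in\Theta$, on an extension of the probability space, with
\[
\|\theta_k-Y_k\|_2=O(k^\epsilon a_k/c_k),\qquad\KL(\law\,Y_k\,\|\,\pi_k)\to0 .
\]

(b) $\E F(\theta_k)=\int F\,d\pi_k+o(T_k)$ and $\E\|\theta_k-\theta^*\|^2=\int\|\theta-\theta^*\|^2d\pi_k+o(T_k)$.

(c) If $\omega>4$, then $\E\|\theta_k-\theta^*\|^2=(1+o(1))\int\|\theta-\theta^*\|^2d\pi_k$.
\end{proposition}

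The hypotheses of Proposition \ref{main} are in force throughout this section. The proof uses $\M_k$ only through the distance estimates of Proposition \ref{restore}. The Euclidean projection satisfies them too, so the same conclusions hold for projected SPSA.

Put $t_k=\sum_{j<k}a_j$. For $t\in[t_k,t_{k+1})$, write $T(t),c(t),\pi(t)$ for $T_k,c_k,\pi_k$. As $t\to\infty$, uniformly for bounded $h\ge0$,
\begin{equation}\label{cool}
T(t+h)/T(t)\to e^{-2\nu h},\qquad c(t+h)/c(t)=1+O(h)+o(1).
\end{equation}

\subsection{The Gibbs Law}

Applying Assumption \ref{A2} along the segment $[0,\theta]$ gives $g^T\theta\ge0$ and $F(\theta)\ge\frac\mu2\|\theta\|^2$ on $\Theta$. Both $F(\theta)$ and $\theta^T\nabla L(\theta)$ equal $g^T\theta+O(\|\theta\|^2)$. Hence the convex function $\Psi(\theta)=g^T\theta+\|\theta\|^2$ satisfies, on $\Theta$,
\begin{equation}\label{psi}
\Psi\ge\|\theta\|^2,\qquad F\asymp\Psi\asymp\theta^T\nabla L(\theta),\qquad \Psi/C-CT_k\le\Phi_k\le C\Psi+CT_k .
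\end{equation}
The last relation uses $\nu<\mu$ and $c_k^4\lesssim T_k$.

Under Assumption \ref{A5} we use the following notation. Let $I$ be the active set, $n_i=\nabla q_i(0)$, $Q_i=\nabla^2q_i(0)$ and $H=\nabla^2L(0)$. Let $\mathcal E$ be the span of the critical cone $\{d:g^Td=0,\ n_i^Td\le0\ \forall i\in I\}$, and put $r=p-\dim\mathcal E$. Let $I_1=\{i\in I:n_i\perp\mathcal E\}$ and $I_0=I\setminus I_1$. Define
\[
\mathcal P=\{(u,v)\in\mathcal E\times\mathcal E^\perp:\ n_i^Tu\le0\ (i\in I_0),\quad n_i^Tv+\tfrac12u^TQ_iu\le0\ (i\in I_1)\}.
\]
Put $b_*=b\lim_k c_k^2/\sqrt{T_k}$, which vanishes if $\gamma>\alpha/6$. Let $(U,V)$ have density proportional to
\begin{equation}\label{limit}
\exp\big(-g^Tv-\tfrac12u^THu+\tfrac\nu2\|u\|^2-b_*^Tu\big)\mathbf 1_{\mathcal P}(u,v).
\end{equation}

\begin{proposition}\label{laplace}
(a) $\sup_k\int e^{\Psi/(CT_k)}d\pi_k<\infty$ for some $C$.

(b) Under Assumption \ref{A5}, the function \eqref{limit} has finite positive integral. Write $\theta=\sqrt{T_k}\,u+T_kv$ with $(u,v)\in\mathcal E\times\mathcal E^\perp$. The law of $(u,v)$ under $\pi_k$ converges to that of $(U,V)$ in total variation and with all moments.

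(c) Let $\lambda\cdot\pi$ denote the image of $\pi$ under $\theta\mapsto\lambda\theta$. Then $\sup_{0\le h\le1}W_2^2(e^{-\nu h}\cdot\pi(t),\pi(t+h))=o(T(t))$.
\end{proposition}

\begin{proof}
(a) For $\lambda\in(0,1)$ we have $\lambda\Theta\subseteq\Theta$ and $\Psi(\lambda\theta)\le\lambda\Psi(\theta)$. Therefore $\int_\Theta e^{-\lambda M\Psi}\le\lambda^{-p}\int_\Theta e^{-M\Psi}$ for every $M>0$. Combine this with \eqref{psi}.

(b) This is Laplace's method on two scales; compare \cite{bochkina} for posterior laws at a boundary. Convexity gives $n_i^T\bar z<0$ for $i\in I$. If $n_i^Td<0$ for all $i\in I$, then $d$ is a feasible direction and $g^Td\ge0$. Adding small multiples of $\bar z$ shows that $g^Td\ge0$ also when all $n_i^Td\le0$.

For each $i\in I_0$ some critical direction has $n_i^Td<0$. Their sum $\bar u\in\mathcal E$ satisfies all these strict inequalities. Suppose that $w\in\mathcal E^\perp$ has $n_i^Tw\le0$ for $i\in I_1$ and $g^Tw\le0$. Then $w+M\bar u$ is critical for large $M$, so $w=0$. By compactness, $\|w\|\le Cg^Tw$ whenever $w\in\mathcal E^\perp$ and $n_i^Tw\le0$ for all $i\in I_1$. This applies to the $\mathcal E^\perp$ component of any $\theta\in\Theta$. Since $g\perp\mathcal E$, we obtain $\Psi(\theta)/T_k\gtrsim\|u\|^2+\|v\|$ on $\Theta$. By \eqref{psi}, this gives an integrable envelope for $e^{-\Phi_k/T_k}\mathbf 1_\Theta$, with all moments.

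For fixed $(u,v)$, $-\Phi_k/T_k$ converges to the exponent in \eqref{limit}. Also $q_i/\sqrt{T_k}\to n_i^Tu$ for $i\in I_0$, and $q_i/T_k\to n_i^Tv+\frac12u^TQ_iu$ for $i\in I_1$. These limits are nonzero polynomials, so $\mathbf 1_\Theta\to\mathbf 1_{\mathcal P}$ almost everywhere. The set $\mathcal P$ has an interior point: take $u=\bar u$, and let $v$ be a large multiple of the $\mathcal E^\perp$ component of $\bar z$. Dominated convergence proves (b).

(c) If $\alpha=1$, then (b) shows that $T_k^{-1/2}\cdot\pi_k$ converges in $W_2$, and the claim follows from \eqref{cool}. If $\alpha<1$, both ratios in \eqref{cool} tend to $1$. The exponents of $\pi(t)$ and $\pi(t+h)$ then differ by $o(1)(1+\Psi/T(t))$. By (a), $\int\|\theta\|^2d|\pi(t)-\pi(t+h)|=o(T(t))$. A maximal coupling bounds $W_2^2$ by twice this integral.
\end{proof}

\subsection{Reflected Diffusions}

We compare SU with equations of the form
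\begin{equation}\label{sde}
dY_t=-f_t(Y_t)\,dt+\sqrt{2T'(t)}\,dB_t-dK_t .
\end{equation}
The coefficients are deterministic and piecewise constant in $t$. The maps $f_t$ are bounded and Lipschitz on $\Theta$, with a fixed constant. We use two known facts.

First, by \cite{tanaka}, \eqref{sde} has a unique strong solution in $\Theta$ for which $K$ is continuous, has finite variation $|K|$, and moves along outward normals at $Y_t$. As $\bar z$ is an interior point,
\begin{equation}\label{normal}
(Y_t-z)^TdK_t\ge0\quad(z\in\Theta),\qquad d|K|_t\le C(Y_t-\bar z)^TdK_t .
\end{equation}
Second, $\pi_k$ is invariant for the \emph{frozen} diffusion, which has $f_t=\nabla\Phi_k$ and $T'=T_k$ \cite{lamperski}. We denote by $Z$ the \emph{cooling} diffusion, which has $f_t=\nabla L+c(t)^2b$ and $T'(t)=T(t)$.

\begin{proposition}\label{diffusion}
(a) Let $P$ be the transition kernel of \eqref{sde} over an interval of length $\delta\le1$ on which $T'\ge T_{\min}$. Then $\KL(P(x,\cdot)\|P(y,\cdot))\le C\|x-y\|^2/(T_{\min}\delta)$.

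(b) There is $\rho<1$ with the following property. Fix $M$ and an integer $\tau\ge1$. Uniformly over laws of $Z_t$ with $\E\|Z_t\|^2\le MT(t)$, as $t\to\infty$,
\[
W_2^2(\law\,Z_{t+\tau},\pi(t+\tau))\le\big(C(1+M)\rho^\tau+o(1)\big)T(t+\tau).
\]
\end{proposition}

\begin{proof}
(a) We use the coupling of \cite{atw}, taking the interval to be $[0,\delta]$. Run $Y$ from $x$. Run $Y'$ from $y$ with the same $B$ and the extra drift
\[
v_t=f_t(Y'_t)-f_t(Y_t)+(Y_t-Y'_t)/(\delta-t).
\]
By \eqref{normal}, $\|Y_t-Y'_t\|\le(1-t/\delta)\|x-y\|$. Thus $Y'_\delta=Y_\delta$ and $\|v_t\|\le C\|x-y\|/\delta$. Girsanov's theorem bounds the relative entropy by $\E\int_0^\delta\|v_t\|^2/(4T'(t))\,dt$.

(b) \emph{Forgetting the initial law.} We follow \cite{hm}. Put $\mathcal V_t(x)=\|x\|^2/T(t)$ and fix $\mu'\in(\nu,\mu)$. It\^o's formula gives
\begin{equation}\label{lyap}
d\,\E\|Z_t\|^2\le\big(-2\mu'\E\|Z_t\|^2+CT(t)\big)dt .
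\end{equation}
By \eqref{cool}, there are $\rho_1<1$ and $C_1$ with $\E[\mathcal V_{t+1}(Z_{t+1})|Z_t=x]\le\rho_1\mathcal V_t(x)+C_1$ for large $t$. Let $C_2=4C_1/(1-\rho_1)$ and $w=\mathcal V_t(x)+\mathcal V_t(y)$. If $w\le C_2$, part (a) and the inequality $\mathrm{TV}\le1-\frac12e^{-\KL}$ show that the unit-time transitions from $x$ and $y$ can be coupled to agree with probability at least some $p_0>0$.

Use the cost $\mathbf 1_{x\ne y}(2+p_0w/C_2)$ and a maximal coupling. For $x\neq y$, the expected cost after one time unit is at most $2-p_0$ if $w\le C_2$. Otherwise it is at most $2+p_0(1+\rho_1)w/(2C_2)$. In both cases the cost shrinks by a fixed factor $\rho<1$. The cost dominates a multiple of $\|x-y\|^2/T(t)$. Hence the processes started from the given law and from $\pi(t)$ are, at time $t+\tau$, within $C(1+M)\rho^\tau T(t+\tau)$ in $W_2^2$.

\emph{Following the Gibbs law.} It remains to treat the start $Z_t\sim\pi(t)$. Put $e(t')=W_2^2(\law\,Z_{t'},\pi(t'))/T(t')$, which is bounded on $[t,t+\tau]$ by \eqref{lyap}. Fix $h\in(0,1]$ and $t'\in[t,t+\tau-h]$, and write $T=T(t')$. Let $(Y_u)_{0\le u\le h}$ be the stationary frozen diffusion with law $\pi(t')$. Couple $Y_0$ optimally with $Z_{t'}$, and drive both by the same Brownian motion. Set $\lambda=e^{-\nu u}$ and $D=Z_{t'+u}-\lambda Y_u$.

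The drift of $\lambda Y$ is $-\lambda(\nabla L(Y)+c(t')^2b)$. Also $\nabla L(\lambda Y)-\lambda\nabla L(Y)=(1-\lambda)g+O(h\|Y\|)$. Since $g^TZ\ge0$, the drifts contribute to $d\|D\|^2$ at most
\[
\big[C\|D\|^2+Ch\,g^TY+Ch^2\|Y\|^2+(Ch^2+o(1))T\big]du .
\]
The It\^o correction is $o(T)\,du$ by \eqref{cool}. Since $\lambda Y\in\Theta$, the reflection of $Z$ contributes a nonpositive term. That of $Y$ contributes
\[
2\lambda(Z-\lambda Y)^TdK^Y\le2(1-\lambda)Y^TdK^Y\le Ch\,Y^TdK^Y .
\]
By Proposition \ref{laplace}(a), $\E\Psi(Y_u)\lesssim T$. The frozen drift satisfies $y^Tf(y)\ge-CT$, so It\^o's formula and stationarity give
\[
\E\int_0^hY^TdK^Y=h\big(pT-\E[Y_0^Tf(Y_0)]\big)\le ChT .
\]
Gronwall's inequality yields $\E\|D_h\|^2\le e^{Ch}(e(t')+Ch^2+o(1))T$. By Proposition \ref{laplace}(c) and \eqref{cool},
\[
e(t'+h)\le e^{Ch}(e(t')+Ch^2)+o(1).
\]
Take $\tau/h$ to be an integer and iterate from $e(t)=0$. This gives $\limsup_te(t+\tau)\le C\tau e^{C\tau}h$. Now let $h\to0$.
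\end{proof}

\subsection{Comparison of the Algorithm with a Diffusion}

We enlarge each $\F_k$ by fresh uniform variables independent of the run. This preserves Assumptions \ref{A3} and \ref{A4}. Put $\epsilon_0=\frac12\min\{\gamma,\alpha-2\gamma\}$. Proposition \ref{epoch} compares SU with \eqref{sde} over an \emph{epoch} of $n^2$ iterations.

\begin{proposition}\label{epoch}
There is $\eta>0$ such that the following holds for large $j$ and $2\le n\le j^{\epsilon_0}$. Let $\delta=t_{j+n^2}-t_j$. Suppose that, for $j\le l<j+n^2$ and $t\in[t_l,t_{l+1})$,
\[
|T'(t)/T_l-1|\le\kappa\le\tfrac12,\qquad \E\|\bar g_l-f_t(\theta_l)\|^2\le\chi T_j .
\]
Let $Y_{t_j}\in\Theta$ be $\F_j$-measurable. Then \eqref{sde} can be driven on $[t_j,t_{j+n^2}]$ by an $\F_{j+n^2}$-measurable Brownian motion independent of $\F_j$, so that for every $u>0$,
\[
\E\|\theta_{j+n^2}-Y_{t_{j+n^2}}\|^2\le e^{(C+1/u)\delta}\Big[\E\|\theta_j-Y_{t_j}\|^2+CT_j\delta\,(u\chi+\kappa^2+n^{-\eta})\Big].
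\]
\end{proposition}

\begin{proof}
We may assume $\omega\le3$. Write $T=T_j$ and $\zeta=\sqrt{na_jT}$. Split the epoch into $n$ blocks of $n$ iterations. The bound on $n$ gives
\begin{equation}\label{scales}
c_j\lesssim n^{-2},\qquad\sqrt T\lesssim n^{-1},\qquad na_j/\zeta=\zeta/T\lesssim n^{-3/2}.
\end{equation}
Within the epoch, $a_l$ and $T_l$ vary by factors $1+O(1/n)$.

\emph{Step 1: increments.} Fix $l$ and put $x_i=\|\theta_i-\theta_l^{[l]}\|_\omega$ for $i\ge l$. By Proposition \ref{restore} and \eqref{smooth}, $x_{i+1}\le(x_i^2+Ca_jT)^{1/2}+Ca_j$, and $x_l\lesssim a_j$. For the diffusion, apply It\^o's formula and \eqref{normal} to $\|Y_{t+h}-Y_t\|^4$. The supremum $y$ of its mean over $[0,h]$ satisfies $y\le Ch(y^{3/4}+Ty^{1/2})$. Since $n^2a_j\lesssim T$, we obtain within the epoch
\begin{equation}\label{incr}
\|\theta_{l+N}-\theta_l\|_\omega\lesssim\sqrt{Na_jT},\qquad\|Y_{t+h}-Y_t\|_4\lesssim\sqrt{hT}.
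\end{equation}

\emph{Step 2: the constraints act little in most blocks.} Let $\zeta\lambda_i$ be the expectation of $\sum\Lambda_l$ plus the variation of $K$, both taken over block $i$. Sum \eqref{telescope} over the epoch. Likewise, apply It\^o's formula to $\|Y-\bar z\|^2$ and use \eqref{normal}. With \eqref{incr}, this gives
\begin{equation}\label{lambda}
\zeta\sum_{i=1}^n\lambda_i\lesssim\E\|\theta_{j+n^2}-\theta_j\|+\E\|Y_{t_{j+n^2}}-Y_{t_j}\|+\delta\lesssim\sqrt n\,\zeta .
\end{equation}

\emph{Step 3: coupling the noise.} Consider a block starting at $l_0$, and let $S=-\sum a_l\xi_l\Delta_l^{-1}/(2c_l)$ over that block. Its terms are martingale differences with conditional covariance $2a_lT_l(\mathrm{Id}+O(\|\theta_l\|+c_l))$. Following Lindeberg, replace the terms of $S/\zeta$ one at a time by independent $N(0,2\,\mathrm{Id}/n)$ vectors. If the second and third derivatives of $\phi$ are bounded by $1$, its second-order Taylor remainder is $O(\|x\|^\omega)$. So $\E[\phi(S/\zeta)|\F_{l_0}]$ differs from the $N(0,2\,\mathrm{Id})$ mean of $\phi$ by at most
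\[
C\Big(n^{-(\omega-2)/2}+n^{-1}\sum_l\E[\|\theta_l\|\,|\F_{l_0}]\Big).
\]
By Proposition \ref{conv} and \eqref{scales}, this has mean $O(\iota^3)$, where $\iota=n^{-(\omega-2)/6}$. Convolving a $1$-Lipschitz function with $N(0,\iota^2\mathrm{Id})$ changes it by $O(\iota)$ and makes these derivatives $O(\iota^{-2})$. Hence the conditional $W_1$ distance from $S/\zeta$ to $N(0,2\,\mathrm{Id})$ has mean $O(\iota)$.

Optimal couplings can be chosen measurably \cite[Corollary 5.22]{villani}. With a fresh uniform variable we therefore obtain a standard Gaussian vector $\Gamma$, independent of $\F_{l_0}$, such that $\E\|S-\sqrt2\zeta\Gamma\|\lesssim\iota\zeta$. Let $\zeta'^2=\int T'dt$ over the block, so that $\zeta'/\zeta=1+O(\kappa+1/n)$. Sample the increments of $B$ on the block from their conditional law given $\int\sqrt{T'}dB=\zeta'\Gamma$. They are Brownian and independent of $\F_{l_0}$. Do this for each block in turn.

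\emph{Step 4: one block.} Let $X,X'$ be the iterates at the two ends of block $i$, and let $Y,Y'$ be the corresponding values of the diffusion. Let $\delta_i\asymp na_j$ be its duration. Put $D=X-Y$ and $d=\E\|D\|^2$. We use the identity
\begin{equation}\label{identity}
\|X'-Y'\|^2=\|X'-Y\|^2+\|Y'-X\|^2-\|D\|^2-2(X'-X)^T(Y'-Y).
\end{equation}
Apply \eqref{fejer} with $z=Y$ at each iteration of the block. The second moments of the steps sum to $2p\zeta^2(1+O(1/n))$. The terms $Ca_l\E\Lambda_l$ sum to $O(a_j\zeta\lambda_i)=O(\zeta^2/n)$. Thus
\[
\E\|X'-Y\|^2\le d-2\sum_la_l\E[(\theta_l-Y)^T\bar g_l]+2p\zeta^2+C\zeta^2/n .
\]
By \eqref{incr}, replacing $\theta_l-Y$ by $D$, and later $f_t(\theta_l)$ by $f_t(X)$, costs $O(\delta_i\zeta)=O(\zeta^2/n)$. So
\[
\E\|X'-Y\|^2\le d-2\int\E[D^Tf_t(X)]dt+2\delta_i\sqrt{\chi Td}+2p\zeta^2+C\zeta^2/n .
\]
In the same way, It\^o's formula and \eqref{normal} with $z=X$ give
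\[
\E\|Y'-X\|^2\le d+2\int\E[D^Tf_t(Y)]dt+2p\zeta'^2+C\zeta^2/n .
\]

For the last term of \eqref{identity}, consider $X'-X-\sqrt2\zeta\Gamma$ and $Y'-Y-\sqrt2\zeta'\Gamma$. By \eqref{fejer}, \eqref{scales} and Step 3, both have $L^1$ norm $O(\zeta(\iota+\lambda_i))$. By \eqref{incr}, both have $L^\omega$ norm $O(\zeta)$. Their $L^2$ norms are therefore $O(\zeta\eta_i)$, where $\eta_i=(\iota+\lambda_i)^{\vartheta}$ and $\vartheta=\frac{\omega-2}{2(\omega-1)}$. Consequently
\[
\E[(X'-X)^T(Y'-Y)]\ge2p\zeta\zeta'-C\zeta^2\eta_i .
\]
Insert the three estimates in \eqref{identity}. The leading noise terms combine to $2p(\zeta-\zeta')^2$. Using the Lipschitz property of $f_t$ and $2\sqrt{\chi Td}\le d/u+u\chi T$, we get
\[
\E\|X'-Y'\|^2\le\big(1+(C+1/u)\delta_i\big)d+CT\delta_i(u\chi+\kappa^2+\eta_i).
\]
By \eqref{lambda} and Jensen's inequality, the average of the $\eta_i$ is $O(n^{-\eta})$ with $\eta=\vartheta(\omega-2)/6$. Iterating over the blocks completes the proof.
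\end{proof}

\subsection{Proof of Proposition \ref{main}}

We may assume $\epsilon<\epsilon_0$. Put $n=\lceil k^\epsilon\rceil$, $T=T_k$, $\delta=n^2a_k$ and $k_i=k-in^2$. For fixed $\tau>0$, let $J$ be the least $i$ with $t_k-t_{k_i}\ge\tau$. Then $t_k-t_{k_J}\to\tau$ and $k_J/k$ is bounded below. So Proposition \ref{epoch} applies to the epochs $[k_i,k_{i-1}]$, $1\le i\le J$, when $k$ is large.

\emph{Step 1: the scale $\sqrt T$.} Let $\tau$ be an integer. Start the cooling diffusion at $Z_{t_{k_J}}=\theta_{k_J}$. For it, $\kappa=0$, and $\chi=o(1)$ by \eqref{gains}, \eqref{bias} and Proposition \ref{conv}. Iterating Proposition \ref{epoch} with $u=1$ gives $\E\|\theta_k-Z_{t_k}\|^2=o(T)$. By Proposition \ref{conv} and \eqref{lyap}, Proposition \ref{diffusion}(b) applies at time $t_k-\tau$ with $M$ independent of $\tau$. Letting $k\to\infty$ and then $\tau\to\infty$ gives
\begin{equation}\label{coarse}
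W_2^2(\law\,\theta_k,\pi_k)=o(T_k).
\end{equation}

\emph{Step 2: the scale of one step.} This step adapts the shifted composition method of Altschuler and Chewi \cite{ac}. Now let $\tau$ be small, so that $k_J\ge k/2$ and $J\delta\asymp\tau$. Constants below do not depend on $\tau$. By \eqref{coarse} and Proposition \ref{laplace}(a),(c), there is an $\F_{k_J}$-measurable $Y^J\sim\pi_k$ with
\[
\E\|\theta_{k_J}-Y^J\|^2\le(C\tau^2+o(1))T .
\]
For $i=J,\dots,1$, first move $Y^i$ to
\[
\tilde Y^i=\theta_{k_i}+e^{-2/i}(Y^i-\theta_{k_i})\in\Theta .
\]
Then run the frozen diffusion for $\pi_k$ from $\tilde Y^i$ over the epoch $[k_i,k_{i-1}]$, coupled as in Proposition \ref{epoch}. Call its endpoint $Y^{i-1}$.

In this epoch $\kappa\le Ci\delta\le\frac12$. Also $\chi\le C$, since $\bar g_l-\nabla\Phi_k(\theta_l)=c_l^2b_l-c_k^2b+\nu\theta_l$. Take $u$ to be $i$ times the duration of the epoch. Then $d_i=\E\|\theta_{k_i}-Y^i\|^2$ satisfies
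\[
d_{i-1}\le e^{C\delta}\big[e^{-3/i}d_i+CT\delta(i\delta+n^{-\eta})\big].
\]
Since $\prod_{l=i+1}^{j}e^{-3/l}\le(\frac{i+1}{j+1})^3$, it follows that
\begin{equation}\label{di}
d_i\le C\Big(\frac{i+1}J\Big)^3d_J+CT\delta\big[(i+1)^2\delta+(i+1)n^{-\eta}\big].
\end{equation}
In particular $d_0\le CT\delta\le Ck^{2\epsilon}a_k^2/c_k^2$ for large $k$.

Let $P$ be the frozen kernel for the $i$-th epoch. Given $(Y^i,\tilde Y^i)$, the law of $Y^{i-1}$ is $P(\tilde Y^i,\cdot)$. Compare the law of this triple with a second law, under which $Y^i\sim\pi_k$, the conditional law of $\tilde Y^i$ given $Y^i$ is unchanged, and $Y^{i-1}\sim P(Y^i,\cdot)$. Under the second law $Y^{i-1}\sim\pi_k$. The chain rule, Proposition \ref{diffusion}(a) and $\E\|\tilde Y^i-Y^i\|^2\le4d_i/i^2$ give
\[
\KL(\law\,Y^{i-1}\|\pi_k)\le\KL(\law\,Y^i\|\pi_k)+\frac{Cd_i}{i^2T\delta}.
\]
Summing with \eqref{di},
\[
\KL(\law\,Y^0\|\pi_k)\le C\Big(\frac{d_J}{T\tau}+\tau+n^{-\eta}\log k\Big)\le C\tau+o(1).
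\]
Let $\tau$ tend to zero sufficiently slowly with $k$, and set $Y_k=Y^0$. This proves (a).

\emph{Step 3: expectations.} Let $\phi$ be $F/T$ or $\|\theta\|^2/T$. By Proposition \ref{laplace}(a), $\log\int e^{\pm\lambda(\phi-\int\phi\,d\pi_k)}d\pi_k\le C\lambda^2$ for small $\lambda>0$. The variational formula for relative entropy gives
\[
\Big|\E\phi(Y_k)-\int\phi\,d\pi_k\Big|\le\KL(\law\,Y_k\|\pi_k)/\lambda+C\lambda .
\]
So the left side tends to zero. The function $T\phi$ is Lipschitz on $\Theta$, and $\|\theta_k-Y_k\|_2=o(T)$ because $\epsilon<\gamma$. This proves (b).

\emph{Step 4: the scale of the MSE.} Let $R=\max\{\|\theta\|:\theta\in\Theta,\ \Psi(\theta)\le T\}$, attained at $\theta^\circ$. Then $T\lesssim R\le\sqrt T$. By convexity,
\begin{equation}\label{growth}
\Psi(\theta)\ge T\|\theta\|/R\qquad(\theta\in\Theta,\ \|\theta\|>R).
\end{equation}
Thus $\|\theta\|/R$ has a uniformly bounded exponential moment under $\pi_k$.

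We claim that $\int\|\theta\|^2d\pi_k\gtrsim R^2$. Choose $C$ with $\pi_k(\Psi\le CT)\ge\frac12$. If $\pi_k(\|\theta\|\ge R/3)<\frac14$, the set $\{\Psi\le CT,\|\theta\|<R/3\}$ has mass at least $\frac14$. Its image under $\theta\mapsto(\theta+\theta^\circ)/2$ lies in $\{\|\theta\|\ge R/3\}$, and has comparable mass by \eqref{psi}. The claim follows in either case.

By (a) and Pinsker's inequality, bounded Lipschitz functions of $\theta_k/R$ have asymptotically the same means as under $\pi_k$. So (c) follows by uniform integrability once we show that, for large $k$,
\begin{equation}\label{tail}
\mathbb P(\|\theta_k\|>xR)\le Cx^{-\omega/2}\qquad(x\ge1).
\end{equation}

\emph{Step 5: proof of \eqref{tail}.} Let $j_0=\lceil k/2\rceil$, $z=0^{[j_0]}$ and $\varphi(\theta)=(\|\theta-z\|^2+M^2R^2)^{1/2}$, where $M$ is a large constant. Note that $\|z\|\lesssim a_k=o(R)$. The function $\varphi$ is $1$-Lipschitz, with Hessian at most $1/(MR)$. For $j_0\le j<k$, Proposition \ref{restore} gives
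\[
\varphi(\theta_{j+1})-\varphi(\theta_j)\le w_j:=\varphi(\theta_j-a_j\hat g_j)-\varphi(\theta_j).
\]
Here $\|w_j\|_\omega^2\lesssim a_kT$ and
\[
\E[w_j|\F_j]\le-a_j\nabla\varphi(\theta_j)^T\bar g_j+Ca_kT/(MR)\le Ca_k .
\]
Suppose that $\|\theta_j-z\|\ge MR$. By \eqref{psi} and \eqref{growth},
\[
\Psi(\theta_j)/\|\theta_j\|\ge\max\{T/R,MR/2\}\ge\sqrt{MT/2}.
\]
For large $M$ and $k$, it follows that
\[
(\theta_j-z)^T\bar g_j\ge\Psi(\theta_j)/C-C\sqrt T\|\theta_j\|-Ca_k\gtrsim T\|\theta_j\|/R,
\]
with a constant independent of $M$. Also $\varphi(\theta_j)\le2\|\theta_j\|$. So we can fix $M$ and $\varsigma>0$ such that $\E[w_j|\F_j]\le-2\varsigma a_kT/R$ whenever $\|\theta_j-z\|\ge MR$.

Consider the last $j\in[j_0,k)$ with $\|\theta_j-z\|<MR$, if there is one. Summing from that index, or else from $j_0$, and using $(k-j_0)a_k\gtrsim1$, we get
\[
\|\theta_k\|\le CR+\Xi+\Big(\|\theta_{j_0}\|-\frac T{CR}\Big)_+,\qquad
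\Xi=\max_{0\le N\le k-j_0}\Big[\sum_{j=k-N}^{k-1}(w_j-\E[w_j|\F_j])-\frac{\varsigma Na_kT}R\Big].
\]
The last term of the bound exceeds $xR$ only if $\|\theta_{j_0}\|\gtrsim\sqrt{xT}$. By Proposition \ref{conv}, this has probability $O(x^{-\omega/2})$. For $\Xi$, split the range of $N$ at the points $2^ixR^2/(a_kT)$, $i\ge0$. On the $i$-th piece, $\Xi>xR$ requires a martingale sum of size $\gtrsim2^ixR$. By \eqref{smooth} and Doob's inequality, the largest sum on that piece has $L^\omega$ norm $O(\sqrt{2^ix}\,R)$. Hence $\mathbb P(\Xi>xR)\lesssim\sum_i(2^ix)^{-\omega/2}$. This proves \eqref{tail} and (c). \qed

\section{Asymptotic Results for the Error and the Number of Steps}

For smooth constraints, Proposition \ref{main} becomes fully explicit. Recall that $r$ is the codimension of the critical cone and that $(U,V)$ has the density \eqref{limit}.

\begin{corollary}\label{explicit}
Let Assumptions \ref{A1}--\ref{A5} hold. Write $\theta_k-\theta^*=\sqrt{T_k}\,U_k+T_kV_k$ with $U_k\in\mathcal E$ and $V_k\in\mathcal E^\perp$.

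(a) $(U_k,V_k)$ converges in distribution to $(U,V)$.

(b) If $r<p$, then $\E\|\theta_k-\theta^*\|^2\sim T_k\,\E\|U\|^2$. If $r=p$ and $\omega>4$, then $\E\|\theta_k-\theta^*\|^2\sim T_k^2\,\E\|V\|^2$.

(c) If $\alpha<1$ and $\gamma>\alpha/6$, then
\[
\frac{2[L(\theta_k)-L(\theta^*)]}{T_k}\ \xrightarrow{\ d\ }\ \chi^2_{p+r},\qquad \E[L(\theta_k)-L(\theta^*)]\sim\frac{p+r}2\,T_k .
\]
\end{corollary}

\begin{proof}
Since $\|\theta_k-Y_k\|_2=o(T_k)$ for small $\epsilon$, parts (a) and (b) follow from Propositions \ref{main} and \ref{laplace}(b). These also show that the law and the mean of $F(\theta_k)/T_k$ converge to those of $h(U,V)$, where $h(u,v)=g^Tv+\frac12u^THu$. In case (c), the density \eqref{limit} is $e^{-h}\mathbf 1_{\mathcal P}$, and $h\ge0$ almost everywhere on $\mathcal P$. The map $(u,v)\mapsto(\sqrt\lambda u,\lambda v)$ preserves $\mathcal P$. It multiplies $h$ by $\lambda$ and volume by $\lambda^{(p+r)/2}$. So the volume of $\mathcal P\cap\{h\le\lambda\}$ is proportional to $\lambda^{(p+r)/2}$, and $h(U,V)$ is Gamma distributed with shape $(p+r)/2$.
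\end{proof}

The MSE thus has exact order $k^{-(\alpha-2\gamma)}$ if $r<p$, and $k^{-2(\alpha-2\gamma)}$ if $r=p$ and $\omega>4$. For $\alpha=1$, $\gamma=1/6$ and $3a\mu>1$, these orders are $k^{-2/3}$ and $k^{-4/3}$.

Suppose in addition that LICQ and strict complementarity hold, with multipliers $\lambda_i>0$ for $i\in I$. Then $I_1=I$, $r=|I|$ and $g=-\sum\lambda_in_i$. Change variables in \eqref{limit} from $v$ to the slacks $-n_i^Tv-\frac12u^TQ_iu$. The density factorizes. The vector $U$ is Gaussian on $\mathcal E$, and its precision is the restriction of the form $H+\sum\lambda_iQ_i-\nu\,\mathrm{Id}$. The scaled slacks $-q_i(\theta_k)/T_k$ converge to exponential variables with rates $\lambda_i$, independent of each other and of $U$.

Proposition \ref{work} shows that the constraint steps do not change the order of the expected work.

\begin{proposition}\label{work}
Under Assumptions \ref{A1}--\ref{A4}, the first $k$ iterations use $O(k)$ constraint steps in expectation.
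\end{proposition}

\begin{proof}
Let $v_j=\E\|\theta_j-\bar z\|^2$, which is bounded. By Proposition \ref{restore} and \eqref{telescope}, the expected number is at most $C\sum_{j<k}[(v_j-v_{j+1})/a_j+1]$. Summation by parts bounds this by $C(1/a_k+k)=O(k)$.
\end{proof}

\section{Examples}

All examples use $\pm1$ Bernoulli perturbations. Coordinates of $\theta$ are written $x_1,\dots,x_p$.

\subsection{A Counterexample to the Rate $k^{-\alpha}$}

Take $p=1$, $L(\theta)=\theta^2/2$, $q_1\equiv-1$, independent symmetric $\pm1$ errors, $\theta_0=0$, $a_0\le1$ and $\alpha<1$. Then
\[
\theta_{k+1}=(1-a_k)\theta_k-a_k\xi_k/(2c_k\Delta_k),
\]
and $|\theta_k|\le1/c_k$ by induction. The loss differences are bounded by $2$, no constraint step occurs, and $\theta_k\bar g_k=\theta_k^2$. So the hypotheses of \cite[Proposition 4.1]{jws} hold. However, $\E\theta_{k+1}^2=(1-a_k)^2\E\theta_k^2+a_k^2/(2c_k^2)$. This gives $\E\theta_k^2\sim a_k/(4c_k^2)$, which is not $O(k^{-\alpha})$.

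\subsection{A Quadratic Example}

The first test problem of \cite{jws}, in its original coordinates, is
\begin{align*}
L&=x_1^2+x_2^2+2x_3^2+x_4^2-5x_1-5x_2-21x_3+7x_4,\\
q_1&=2x_1^2+x_2^2+x_3^2+2x_1-x_2-x_4-5,\\
q_2&=x_1^2+x_2^2+x_3^2+x_4^2+x_1-x_2+x_3-x_4-8,\\
q_3&=x_1^2+2x_2^2+x_3^2+2x_4^2-x_1-x_4-10 .
\end{align*}
It has solution $(0,1,2,-1)$ and multipliers $(2,1,0)$. The errors are independent $N(0,4)$, and $(a,A,c,\alpha,\gamma)=(0.1,100,1,0.602,0.101)$. Our assumptions hold with $\bar z=0$, $s=5$, $G=166$, $a_0G<1.04$, $\mu=2$ and $\sigma^2=8$. Thus $T_k=a_k/c_k^2$ and $r=2$. The space $\mathcal E$ is spanned by $(1,-6,1,0)$ and $(-2,5,0,1)$, and $H+2Q_1+Q_2=\mathrm{diag}(12,8,10,4)$. Corollary \ref{explicit} gives
\[
\E\|\theta_k-\theta^*\|^2\sim\frac{55}{234}\,\frac{a_k}{c_k^2},\qquad\E[L(\theta_k)-L(\theta^*)]\sim3\,\frac{a_k}{c_k^2}.
\]
These limits describe the regime in which measurement noise dominates $\hat g_k$, that is, $c_k^2\|g\|^2\ll\sigma^2$. Here $\|g\|^2=228$, so the runs of $2000$ iterations in \cite{jws} are not yet in that regime.

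\subsection{Two Degenerate Examples}

Let $\alpha<1$ and let $a_0$ be small enough for Assumption \ref{A1}. First minimize $L=x_3$ subject to $\pm x_2\le x_3$, $x_1^2\le x_3$ and $x_3\le1$. Assumption \ref{A2} holds with $\mu=1/3$, but LICQ fails at $\theta^*=0$. The space $\mathcal E$ is the $x_1$ axis. Integrating \eqref{limit} over $v$ shows that $U$ has density proportional to
\[
\int_{u^2}^\infty2v_3e^{-v_3}dv_3=2(1+u^2)e^{-u^2}.
\]
The limit is not Gaussian, and $\E\|\theta_k\|^2\sim\frac56T_k$. Minimizing over $(x_2,x_3)$ leaves the loss $x_1^2$, which would suggest a Gaussian limit and the constant $\frac12$. The difference comes from the volume of the feasible cross sections.

Next minimize $L=x_2$ over $\{|x_1|^\varrho\le x_2\le1\}$, where $1<\varrho<2$, and describe this set by a Lipschitz convex constraint. Assumption \ref{A5} fails, but Proposition \ref{main}(c) applies when $\omega>4$. Under $\pi_k$, the density of $x_1$ is proportional to $(e^{-|x_1|^\varrho/T_k}-e^{-1/T_k})_+$, and $x_2$ is of order $T_k$. Hence
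\[
\E\|\theta_k\|^2\sim\frac{\Gamma(3/\varrho)}{\Gamma(1/\varrho)}\,T_k^{2/\varrho}.
\]
Every power of $T_k$ between the two in Corollary \ref{explicit}(b) therefore occurs.

\section{Conclusions}

We have shown that the SU iterate is asymptotically a Gibbs sample, down to nearly the scale of one step. Compared with the earlier analysis of the algorithm, this gives:

(a) termination and convergence from conditions on the data, with no hypothesis on the iterates;

(b) the exact MSE and, for smooth constraints, the limit law, without LICQ or strict complementarity;

(c) the same asymptotic error as exact projection, whatever the order of the constraints or the value of $\beta$.

Several questions remain open. Our proof requires a convex feasible set, and for $\alpha=1$ it requires second derivatives of the active constraints. We have not determined the rate at which the relative entropy vanishes. Noisy constraints would also need a new argument, since Proposition \ref{restore} relies on exact constraint values.

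\end{document}
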